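# Weak Supervision Label Complexity via Rate–Distortion and Fréchet Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A label model restricts the performance of a weakly supervised classifier but does not determine it. Maia Polo et al. computed the resulting Fréchet bounds and found experimentally that they can sometimes replace a labeled validation set. We determine how many ground truth labels remain necessary, for every label model, feature distribution and class of candidate models. For model selection, the answer is a ratio of two mutual informations that involves only a single label. It is exact up to one logarithmic factor in the accuracy and one in the number of labels, however large the class is. The proof shows that Shannon's rate–distortion lower bound is nearly tight in every finite decision problem with a convex model and linear risks. For evaluating all models at once, we give a formula in terms of metric entropy, in which the width of the Fréchet bounds serves as a metric, and a simple estimator that attains it up to logarithms. Finally, when there are no ground truth labels, we show that selecting with the label model has the best competitive ratio available from subexponentially many unlabeled samples.

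## 1 Introduction

In programmatic weak supervision [1], features $X$ come with cheap weak labels $Z$ in place of the true label $Y$. A *label model* $\eta(y\mid z)$ describes $Y$ given $Z$ and is used to train classifiers. Zhu et al. [2] pointed out that this pipeline usually consumes ground truth labels after all, because the trained models must be validated and one must be selected. Maia Polo et al. [3] responded by bounding performance metrics with no such labels. On some datasets their bounds selected better models than 100 ground truth labels did. On others the bounds were wide.

The quantitative question behind this exchange has remained open: *given a label model and a class of models, how many ground truth labels are still needed?* A useful answer must depend on the particular label model and class. It must also cover very large classes, such as all models reachable by fine-tuning, for which a union bound is vacuous.

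**The label budget problem:** Let $\mathcal X,\mathcal Y,\mathcal Z$ be finite, with $k=|\mathcal Y|\ge2$. Given $P_{X,Z}$ and $\eta$, the Fréchet class is

$$\Pi=\{\pi:\ \pi_{X,Z}=P_{X,Z},\ \pi_{Y\mid Z}=\eta\}.$$

The bounds of [3] for a metric $g$ are $L(g)=\min_{\pi\in\Pi}\mathbb E_\pi g$ and $U(g)=\max_{\pi\in\Pi}\mathbb E_\pi g$. We additionally observe $m$ independent triples $O_i=(X_i,Y_i,Z_i)$ from an unknown $\pi\in\Pi$.

Let $\mathcal H$ be a finite class of models with losses $\ell_h(x,y,z)\in[0,1]$. Write $R_\pi(h)=\mathbb E_\pi\ell_h$ for the risk and $\Delta_\pi(h)=R_\pi(h)-\min_{h'}R_\pi(h')$ for the regret. Let $\mathcal G$ be a finite class of metrics. We study

$$\mathrm{Reg}(m)=\min_{\hat h}\max_{\pi\in\Pi}\mathbb E\,\Delta_\pi(\hat h),\qquad
\mathrm{Err}(m)=\inf_{\hat\theta}\sup_{\pi\in\Pi}\mathbb E\max_{g\in\mathcal G}|\hat\theta_g-\mathbb E_\pi g|,$$

where $\hat h$ and $\hat\theta$ range over all randomized procedures. The *label complexity* of selection is $M(\varepsilon)=\min\{m\ge0:\mathrm{Reg}(m)\le\varepsilon\}$.

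Finiteness of $\mathcal X$ costs nothing for classifiers. One may replace $X$ by the vector of their predictions, since every coupling for the reduced problem lifts to one in which the rest of $X$ is uninformative.

**Contributions:**

1. We characterize $M(\varepsilon)$ up to logarithmic factors on every instance (Theorem 2.1, the main result). We also show that the characterization cannot hold with constant factors (Proposition 2.2).
2. We give an entropy formula for $\mathrm{Err}(m)$ and an explicit near-optimal estimator (Theorem 3.2). For one metric with a Fréchet interval of width $W$, small error $\varepsilon$ requires of order $W/\varepsilon^2$ labels (Corollary 3.3).
3. For $m=0$ and unknown $P_{X,Z}$, we find the exact competitive ratio of sample-efficient model selection (Theorem 4.1).

### 1.1 Related work

**Weak supervision and partial identification:** Our setting is that of [3], which treats $m=0$ and compares selection rules empirically. Chen, Rambachan and Tamer [4] bound a prevalence from dependent LLM reports. Li and Cai [5] study partial identification and labeled anchors when choosing a weak supervisor. Kuboyama [6] studies label certificates for choosing among selective predictors. Efficient estimation of one mean with known marginals goes back to [7]. The estimator in Section 3 is a difference estimator, as in prediction-powered inference [8]. What is new there is the choice of which corrections to estimate, and the matching lower bound.

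**General minimax theory:** For one linear functional on a convex model, two-point lower bounds are tight [9, 10, 11]. Applying those results to many functionals costs a factor $\log|\mathcal H|$, which may exceed the label complexity itself. Entropy determines rates when the loss is a statistical distance [12]. For learning under a fixed feature distribution, the entropy bounds of [13, 14] leave gaps polynomial in $1/\varepsilon$. The closest general result we know is due to Chen et al. [15], whose setting also allows interaction. For convex models they bound the sample complexity below by the maximum of two complexity measures and above by their product, leaving a gap that can be quadratic. For i.i.d. observations and linear risks, Theorem 2.1 has only a logarithmic gap.

**Techniques:** The lower bound in Theorem 2.1 is Shannon's classical converse [16]. Tracking information about a target action is due to Russo and Van Roy [17], and rate–distortion targets appear in [18, 19]. Minimax duality and conditional means of models are used with such arguments in [20, 21]. Our addition is to compress the *current* target again whenever a label would reveal too little about it. This turns the converse into an upper bound. Theorem 3.2 uses convex separation and Maurey's sampling argument in the manner of [22, 23].

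### 1.2 Notation

Logarithms are natural. We write $I$ for mutual information, $H$ for entropy, and $\sigma(f)$ for the integral of $f$ against a signed measure $\sigma$. Unless stated otherwise, $c,C>0$ are universal constants. The coupling under which $X$ and $Y$ are independent given $Z$ is

$$\pi^\circ(x,y,z)=P_{X,Z}(x,z)\,\eta(y\mid z).$$

## 2 The label complexity of model selection

We first define the complexity measure and state the main theorem. We then explain the mechanism behind it and show that some logarithmic loss is unavoidable. Proofs are in Appendix A.

### 2.1 A one-label formula

Let $p$ be a finitely supported prior on $\Pi$. Draw $\pi\sim p$ and then one observation $O\sim\pi$. Define

$$I_p=I(\pi;O),\qquad \mathrm{RD}_p(\varepsilon)=\min\{I(\pi;A):\ \mathbb E\,\Delta_\pi(A)\le\varepsilon\},$$

where the minimum is over all conditional laws of a model $A\in\mathcal H$ given $\pi$. Thus $I_p$ is the information in the first ground truth label. The rate–distortion function $\mathrm{RD}_p(\varepsilon)$ is the information that someone who knows $\pi$ must reveal in order to name a good model. Put

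$$\Lambda(\varepsilon)=\sup_p\frac{\mathrm{RD}_p(\varepsilon)}{I_p},$$

with $0/0=0$. If $I_p=0$, then $p$ is a point mass and the numerator vanishes too.

**Theorem 2.1.** *Fix any $P_{X,Z}$, $\eta$, $\mathcal H$ and $\varepsilon>0$. Let $\bar\Lambda=\max\{\Lambda(\varepsilon),1\}$ and $\lambda=\log\big(e+\bar\Lambda H(Y\mid Z)/\varepsilon\big)$. Then*

$$M(\varepsilon)\ge\Lambda(\varepsilon)\qquad\text{and}\qquad M(13\lambda\varepsilon)\le3\lambda\bar\Lambda .$$

The factor $\lambda$ is logarithmic in the answer itself and in $1/\varepsilon$. It has no separate dependence on $|\mathcal H|$, $|\mathcal X|$, $|\mathcal Z|$, or the smallest probability in the label model.

### 2.2 Why the lower bound is achievable

The lower bound credits a label with everything it reveals about $\pi$, even information irrelevant to selection. For a given prior it can therefore be very loose. Convexity of $\Pi$ is what makes the supremum over priors nearly tight.

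Suppose we are trying to learn a good target model $A$. If the next label reveals a fraction $1/(2\bar\Lambda)$ of the missing information about $A$, we make progress by observing it. If it does not, consider the conditional means $\mathbb E[\pi\mid A]$. They form another prior on $\Pi$, and its one-label information is small. By the definition of $\Lambda$, there is then a new target that is almost as good and needs half as much information. Only logarithmically many such replacements occur in expectation.

### 2.3 Logarithmic factors are necessary

**Proposition 2.2.** *For each integer $K\ge1$ there is a binary classification problem with $\Lambda(\varepsilon)\le8/\varepsilon^2$ for all $\varepsilon>0$, and*

$$M(\varepsilon_K)\ge\frac{K^2}{169\,\varepsilon_K^2}\qquad\text{at }\varepsilon_K=\frac{K2^{-K}}{13}.$$

On this problem, an inequality $M(u\varepsilon)\le v\max\{\Lambda(\varepsilon),1\}$ at $\varepsilon=\varepsilon_K/u$, with $u\ge1$, forces $u^2v\ge K^2/1352$. Here $K$ is of order $\log(1/\varepsilon_K)$.

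## 3 Evaluating all models at once

We now take $\mathcal G$ to consist of $\{0,1\}$-valued functions. This covers multiclass accuracy and the entries of confusion matrices, hence the unidentified parts of precision, recall and $F_1$. We include the zero function in $\mathcal G$, which does not change $\mathrm{Err}(m)$. Proofs are in Appendix B.

### 3.1 The width of the bounds as a metric

The width $W(g)=U(g)-L(g)$ is a seminorm. To describe it, draw $(X,Y,Z)\sim\pi$. Given these variables, draw $X'\sim P_{X\mid Z}$ and $Y'\sim\eta(\cdot\mid Z)$ independently. Call the joint law $\hat\pi$, and set

$$\square g=g(X,Y,Z)-g(X',Y,Z)-g(X,Y',Z)+g(X',Y',Z).$$

**Lemma 3.1.** *For every real function $g$,*

$$\tfrac12\max_{\pi\in\Pi}\hat\pi(|\square g|)\le W(g)\le2\max_{\pi\in\Pi}\hat\pi(|\square g|).$$

Let $N_W(\varepsilon)$ be the largest size of a subset of $\mathcal G$ whose pairwise distances $W(g-g')$ exceed $\varepsilon$. We call $\log N_W$ the *Fréchet entropy*. Define $N_\pi(\delta)$ in the same way for the distance $d_\pi(g,g')=\|\square g-\square g'\|_{L^2(\hat\pi)}$. For $m\ge1$, put

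$$a_m=\sup_{\varepsilon>0}\min\Big\{\varepsilon,\frac{\log N_W(\varepsilon)}m\Big\},\qquad
b_m=\sup_{\pi\in\Pi}\sup_{\delta>0}\min\Big\{\delta^2,\delta\sqrt{\frac{\log N_\pi(\delta)}m}\Big\},$$

and let $\Psi_m=a_m+b_m$.

### 3.2 The estimator and its optimality

Let $\tilde g(x,y,z)$ be the average of $\square g$ over $X'$ and $Y'$. It is computable from $P_{X,Z}$ and $\eta$. Before seeing any labels, choose a maximal subset $\mathcal G_0\ni0$ of $\mathcal G$ whose pairwise $W$-distances exceed $2\Psi_m$. Assign to each $g$ a nearest $g_0\in\mathcal G_0$, and report

$$\hat\theta_g=\mathbb E_{\pi^\circ}g+\frac1m\sum_{i=1}^m\tilde g_0(X_i,Y_i,Z_i).\tag{1}$$

Each model keeps its own label-model estimate. Models whose differences have narrow Fréchet bounds share one correction from the ground truth labels.

**Theorem 3.2.** *For every $P_{X,Z}$, $\eta$, $\mathcal G$ and $m\ge1$,*

$$c\Big(\frac{a_m}{\log^2(4k/a_m)}+b_m\Big)\le\mathrm{Err}(m)\le C\,\Psi_m\log\Big(2+\frac1{\Psi_m}\Big),$$

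*where the expressions are extended by continuity at zero. The estimator (1) attains the upper bound.*

So no use of the ground truth labels, including fitting a flexible model of $Y$ given $X$, improves on (1) by more than logarithmic factors in minimax error.

For example, suppose each model agrees with one of two fixed classifiers on a given set of weak label patterns, and is an arbitrary function of $z$ elsewhere. The class can have size exponential in $|\mathcal Z|$. Yet $N_W$ and $N_\pi$ are at most 3, so $\Psi_m=O(m^{-1/2})$.

**Corollary 3.3.** *For a single $\{0,1\}$-valued metric with $W=W(g)$, and every $m\ge1$,*

$$c\min\{W,\sqrt{W/m}\}\le\mathrm{Err}(m)\le2\min\{W,\sqrt{W/m}\}.$$

This gives the width computed in [3] an operational meaning. No labels are needed for error $\varepsilon\ge W$. For $\varepsilon<cW$, order $W/\varepsilon^2$ labels are necessary and sufficient.

Selection can be much cheaper than evaluation, so Theorem 3.2 does not replace Theorem 2.1. Take binary labels with $\eta(1\mid z)=0.1$ for all $z$. Under every coupling, the constant classifier 0 is at least as good as any classifier that predicts 1 on 20% or more of the inputs. A class consisting of the constant classifier and such competitors has $\mathrm{Reg}(0)=0$, whatever its entropy.

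## 4 Model selection without ground truth labels

Suppose now that $m=0$ and that $P_{X,Z}$ is known only through $n$ unlabeled samples. The benchmark $\mathrm{Reg}(0)$ is the regret of the best rule that knows $P_{X,Z}$ exactly. One rule tested in [3] is

$$\hat h\in\arg\min_{h\in\mathcal H}\frac1n\sum_{i=1}^n\sum_y\eta(y\mid Z_i)\,\ell_h(X_i,y,Z_i).\tag{2}$$

It was motivated there by conditional independence of $X$ and $Y$ given $Z$, and it performed well. The next theorem justifies it without that assumption. Let $\kappa$ be the smallest nonzero value of $\eta(y\mid z)$.

**Theorem 4.1.**

*(a) For every $P_{X,Z}$, the rule (2) satisfies*

$$\mathbb E\max_{\pi\in\Pi}\Delta_\pi(\hat h)\le\frac1\kappa\Big(\mathrm{Reg}(0)+\sqrt{\frac{2\log(2|\mathcal H|)}n}\Big).$$

*(b) Let $0<\kappa\le1/2$ and $0<\Gamma<1/\kappa$. There are a finite class of binary classifiers and a constant $c_0>0$, both depending only on $\kappa$ and $\Gamma$, with the following property. Take $\eta(1\mid z)=\kappa$ for all $z$, with $|\mathcal Z|$ sufficiently large. For every rule $\hat h$ that uses $n\le c_0\sqrt{|\mathcal Z|}$ unlabeled samples, some $P_{X,Z}$ satisfies*

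$$\max_{\pi\in\Pi}\mathbb E\,\Delta_\pi(\hat h)\ge\Gamma\,\mathrm{Reg}(0)+c_0 .$$

Since $|\mathcal Z|$ is exponential in the number of weak labelers, any uniform improvement on the ratio $1/\kappa$ takes exponentially many samples. The proof is in Appendix C.

## 5 Discussion

### 5.1 Extensions

The proof of Theorem 2.1 uses only that $\Pi$ is compact and convex, that risks are linear in $\pi$, and that $I_p\le H(Y\mid Z)$. It therefore holds for every compact convex family of distributions on a finite set, with $\sup_pI_p$ in place of $H(Y\mid Z)$.

This covers a misspecified label model known only to within a total variation distance, or linear constraints on the accuracies of the weak labelers. It also covers the absence of any label model. When $P_{X,Z}$ is fixed, $\sup_pI_p\le\log k$ in all these cases. Comparing the corresponding values of $\Lambda$ measures what each assumption is worth in ground truth labels.

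### 5.2 Limitations

Sections 2 and 3 treat $P_{X,Z}$ as known and assume that ground truth labels are collected at random, so they do not cover active labeling. The rule in Theorem 2.1 comes from minimax duality. We do not claim that it, or $\Lambda$, can be computed efficiently. Proposition 2.2 does not determine the optimal powers of the logarithms. Theorem 3.2 is proved only for $\{0,1\}$-valued metrics.

## A Proofs for the selection results

**Proof of Theorem 2.1.**

*Lower bound.* Suppose $\hat h$ uses $m$ labels and has worst-case expected regret at most $\varepsilon$. For every prior $p$, data processing and conditional independence of the observations give

$$\mathrm{RD}_p(\varepsilon)\le I(\pi;\hat h)\le I(\pi;O_1,\dots,O_m)\le mI_p.$$

Hence $m\ge\Lambda(\varepsilon)$.

*Reduction to a prior.* Let $m=\lceil2\bar\Lambda\lambda\rceil\le3\bar\Lambda\lambda$. Randomized rules using $m$ labels form a compact polytope. Expected regret is linear in the rule and continuous in $\pi$. By the minimax theorem, it suffices to construct, for each finitely supported prior $p$, a rule with Bayes regret at most $13\lambda\varepsilon$.

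*States.* The rule maintains a joint law $Q$ of $(\pi,A)$ on $\operatorname{supp}(p)\times\mathcal H$. This law is a function of the observations so far, and its first marginal is the posterior. Under $Q$, let $O\sim\pi$ be independent of $A$ given $\pi$. Define

$$J(Q)=I(\pi;A),\qquad i(Q)=I(A;O),\qquad r(Q)=\mathbb E_Q\Delta_\pi(A).$$

We use two moves.

*Observation.* Read the next observation $O$ and replace $Q$ by $Q(\cdot\mid O)$. The first marginal remains the posterior, and the expected value of $r$ is unchanged. Since $I(A;O\mid\pi)=0$, the expected new value of $J$ is

$$I(\pi;A\mid O)=J(Q)-i(Q).\tag{3}$$

*Compression.* We claim that there is a state $Q'$, with the same first marginal as $Q$, such that

$$J(Q')\le\bar\Lambda\,i(Q),\qquad r(Q')\le r(Q)+\varepsilon.\tag{4}$$

Put $\pi_a=\mathbb E_Q[\pi\mid A=a]$, which belongs to $\Pi$ by convexity. Let $p'$ be the law of $\pi_A$. Given $A=a$, the observation $O$ has law $\pi_a$, so

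$$I_{p'}=\mathbb E\,\mathrm{KL}(\pi_A\,\|\,\mathbb E_Q\pi)=i(Q).$$

Generate $A'$ from $\pi_A$ using a conditional law that attains $\mathrm{RD}_{p'}(\varepsilon)$. Let $Q'$ be the law of $(\pi,A')$. The chain $\pi\to A\to\pi_A\to A'$ is Markov, and therefore

$$J(Q')\le I(\pi_A;A')=\mathrm{RD}_{p'}(\varepsilon)\le\bar\Lambda\,i(Q).$$

By linearity of the risk,

$$\mathbb ER_\pi(A')=\mathbb ER_{\pi_A}(A')\le\mathbb E\min_hR_{\pi_A}(h)+\varepsilon\le\mathbb ER_{\pi_A}(A)+\varepsilon=\mathbb ER_\pi(A)+\varepsilon.$$

This proves (4).

*The rule.* Start from a joint law $Q_0$ that attains $\mathrm{RD}_p(\varepsilon)$. The law of $(X,Z)$ does not depend on $\pi$, so $I_p=I(\pi;Y\mid X,Z)\le H(Y\mid Z)$. Hence

$$r(Q_0)\le\varepsilon,\qquad J(Q_0)\le\bar\Lambda H(Y\mid Z).$$

For $t=1,\dots,m$, do the following.

1. While $J>\varepsilon$ and $i<J/(2\bar\Lambda)$, compress.
2. Observe $O_t$, and call the resulting state $Q_t$.

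By (4), each compression at least halves $J$, so step 1 terminates. At the end, draw $\hat h$ from the second marginal of $Q_m$ using fresh randomness.

*The missing information becomes small.* Step 1 does not increase $J$, and when it ends we have $i\ge(J-\varepsilon)/(2\bar\Lambda)$. By (3),

$$\mathbb EJ(Q_t)-\varepsilon\le\Big(1-\frac1{2\bar\Lambda}\Big)\big(\mathbb EJ(Q_{t-1})-\varepsilon\big).$$

It follows that

$$\mathbb EJ(Q_m)\le\varepsilon+e^{-\lambda}\bar\Lambda H(Y\mid Z)\le2\varepsilon.\tag{5}$$

*There are few compressions.* Consider the potential $\log(1+J/\varepsilon)$. It is nonnegative and starts at no more than $\lambda$. By (3) and Jensen's inequality, an observation does not increase its expectation. A compression occurs only when $J>\varepsilon$, and then $(J/2+\varepsilon)/(J+\varepsilon)\le3/4$. It thus lowers the potential by at least $\log(4/3)$.

The expected number of compressions is consequently at most $\lambda/\log(4/3)\le3.5\lambda$. By (4),

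$$\mathbb E\,r(Q_m)\le(1+3.5\lambda)\varepsilon.\tag{6}$$

*The output.* For probability mass functions $q$ and $q'$, we have $q'\le2q+2(\sqrt q-\sqrt{q'})^2$ pointwise, and $\sum(\sqrt q-\sqrt{q'})^2\le\mathrm{KL}(q\|q')$. Thus, for $0\le f\le1$,

$$q'(f)\le2q(f)+2\,\mathrm{KL}(q\|q').$$

Given the data, the law of $(\pi,\hat h)$ is the product of the marginals of $Q_m$. Apply the inequality with $q=Q_m$, with $q'$ this product, and with $f=\Delta$. Then $\mathrm{KL}(q\|q')=J(Q_m)$. By (5) and (6), the Bayes regret is at most $(6+7\lambda)\varepsilon\le13\lambda\varepsilon$. ∎

**Proof of Proposition 2.2.** For $j=1,\dots,K$, let block $j$ contain $2^j$ values of $z$, each of probability $4^{-j}$. Given any such $z$, both $X$ and $Y$ are uniform on $\{-1,1\}$. Put the remaining probability on one further value of $z$, where $X$ is constant and all models agree.

The Fréchet class is parametrized by $\theta_z=\mathbb E[XY\mid Z=z]\in[-1,1]$. Take all models $h_s(x,z)=s_zx$ with $s_z\in\{-1,1\}$. Their regret is

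$$\sum_zP_Z(z)\,|\theta_z|\,\mathbf 1\{s_z\theta_z<0\}.$$

Fix a prior with $I_p>0$. Pinsker's inequality gives $\sum_zP_Z(z)\operatorname{Var}(\theta_z)\le2I_p$. Let $D=8I_p/\varepsilon^2$, and let $j^*$ be the largest $j\in\{0,\dots,K\}$ with $2^{j+1}-2\le D$. Choose $s_z=\operatorname{sign}\theta_z$ in blocks up to $j^*$, and $s_z=\operatorname{sign}\mathbb E\theta_z$ in the others, breaking ties in a fixed way. This model has entropy at most $D$.

If $j^*=K$, its regret is zero. Otherwise the remaining blocks have total probability at most $2^{-j^*}<4/D$. In those blocks, $|\theta_z|\mathbf 1\{s_z\theta_z<0\}\le|\theta_z-\mathbb E\theta_z|$. By Cauchy–Schwarz, the expected regret is at most $\sqrt{4/D}\sqrt{2I_p}=\varepsilon$. Hence $\Lambda(\varepsilon)\le8/\varepsilon^2$.

For the second claim we use Assouad's method. Let $m=4^K$, and in block $j$ take $\theta_z=\pm2^j/(4\sqrt m)$ with independent uniform signs. Then $|\theta_z|\le1/4$. Changing one sign changes the law of the sample by a KL divergence of at most $\frac83m4^{-j}\theta_z^2=1/6$. By Pinsker's inequality, each sign is guessed wrongly with probability at least $1/3$. Therefore

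$$\mathrm{Reg}(4^K)\ge\frac13\sum_{j=1}^K2^{-j}\frac{2^j}{4\cdot2^K}=\frac{K2^{-K}}{12}>\varepsilon_K.$$

So $M(\varepsilon_K)>4^K=K^2/(169\varepsilon_K^2)$. ∎

## B Proofs for the evaluation results

For a signed measure $\sigma$ on tuples $(z,x,y,x',y')$, let $\sigma^1,\dots,\sigma^4$ be its images under the projections to $(x,y,z)$, $(x',y,z)$, $(x,y',z)$ and $(x',y',z)$. Define

$$T\sigma=\sigma^1-\sigma^2-\sigma^3+\sigma^4.$$

The $(x,z)$- and $(y,z)$-marginals of $T\sigma$ vanish, and $(T\sigma)(g)=\sigma(\square g)$. The four images of $\hat\pi$ are $\pi,\pi^\circ,\pi^\circ,\pi^\circ$. Hence, for $\pi\in\Pi$,

$$\pi(\tilde g)=\hat\pi(\square g)=\pi(g)-\pi^\circ(g),\tag{7}$$

$$|\sigma|\le\hat\pi\quad\Longrightarrow\quad\tfrac14(\pi+3\pi^\circ+T\sigma)\in\Pi.\tag{8}$$

**Proof of Lemma 3.1.** The upper bound follows from (7). For the lower bound, apply (8) to $\sigma=\pm\operatorname{sign}(\square g)\hat\pi$. The two resulting means of $g$ differ by $\hat\pi(|\square g|)/2$. ∎

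**Proof of Theorem 3.2.** For $g\in\mathcal G$, the function $\square g$ is integer-valued and $|\square g|\le2$. We call a set *$\delta$-separated* if its pairwise distances exceed $\delta$. Lemmas B.1 and B.2 are stated at the end of this appendix.

**Part 1: the upper bound.** Write $\Psi=\Psi_m$. If $\Psi=0$, all widths vanish and (1) is exact. If $\Psi\ge1$, it suffices that the error of (1) is bounded. So assume $0<\Psi<1$.

Since $a_m\le\Psi$, we have $\log|\mathcal G_0|\le\log N_W(2\Psi)\le m\Psi$. Let $\mathbb P_m$ be the empirical measure. By (7),

$$|\hat\theta_g-\pi(g)|\le W(g-g_0)+|(\mathbb P_m-\pi)(\tilde g_0)|,$$

and the first term is at most $2\Psi$. If $\mathcal G_0=\{0\}$, we are done.

Otherwise, fix $\pi$ and use chaining. Let $\delta_j=2^{1-j}$, and let $j^*$ be the largest $j$ with $\delta_j>\sqrt\Psi$. Choose maximal $\delta_j$-separated sets $\mathcal N_j\subseteq\mathcal G$ for $d_\pi$, each containing $0$. Then $\mathcal N_0=\{0\}$. For $j\le j^*$ we have $\delta_j^2>b_m$, so

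$$\delta_j\sqrt{\log|\mathcal N_j|/m}\le\Psi,\qquad\log|\mathcal N_j|\le m\Psi.$$

Link each element of $\mathcal G_0$ to a nearest element of $\mathcal N_{j^*}$, and each element of $\mathcal N_j$ to a nearest element of $\mathcal N_{j-1}$. By Jensen's inequality, $\|\tilde g-\tilde g'\|_{L^2(\pi)}\le d_\pi(g,g')$.

The links from $\mathcal G_0$ have length at most $2\sqrt\Psi$. Those from $\mathcal N_j$ have length at most $2\delta_j$, and they vanish if $|\mathcal N_j|=1$. By Lemma B.2, each of these $j^*+1$ families contributes at most $C\Psi$ to the expected maximum. This proves the upper bound.

**Part 2: $\mathrm{Err}(m)\ge c\,b_m$.** Fix $\pi$ and $\delta$ with $N_\pi(\delta)\ge2$. Let $N^{\rm loc}(u)$ be the largest size of a $u$-separated set inside a $d_\pi$-ball of radius $2u$ centered in $\mathcal G$. Since $N_\pi(u)\le N_\pi(2u)N^{\rm loc}(u)$,

$$\log N_\pi(\delta)\le\sum_{j\ge0}\log N^{\rm loc}(2^j\delta).$$

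So for some $u=2^j\delta$, the number $V=N^{\rm loc}(u)$ satisfies $\log V\ge2^{-j-1}\log N_\pi(\delta)>0$. Let $g_1,\dots,g_V$ be such a set, with center $g_*$. For $0<t\le1$, define

$$\varphi_i=\tfrac t4(\square g_i-\square g_*),\qquad\rho=\tfrac14(\pi+3\pi^\circ),\qquad\pi_i=\rho+\tfrac14T(\varphi_i\hat\pi).$$

Since $|\varphi_i|\le1$, (8) gives $\pi_i\in\Pi$. Use joint convexity of $(s,q)\mapsto s^2/q$, followed by Cauchy–Schwarz on the fibers of each projection. This gives

$$\mathrm{KL}(\pi_i\|\rho)\le\chi^2(\pi_i\|\rho)\le\hat\pi(\varphi_i^2)\le t^2u^2/4.$$

For $i\ne l$, we have $(\pi_i-\pi_l)(g_i-g_l)=t\,d_\pi(g_i,g_l)^2/16$. So the means of $g_i$, or those of $g_l$, differ by at least $tu^2/32$. Apply Lemma B.1 with $t=\min\{1,\sqrt{\log V/(4mu^2)}\}$ to obtain

$$\mathrm{Err}(m)\ge c\min\{u^2,u\sqrt{\log V/m}\}.$$

Finally, $u\ge\delta$ and $u^2\log V\ge\frac12\delta^2\log N_\pi(\delta)$. Taking suprema proves the claim.

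**Part 3: the Fréchet entropy term.** We show that, for $0<\varepsilon\le1$,

$$\mathrm{Err}(m)\ge c\min\Big\{\varepsilon,\frac{\log N_W(\varepsilon)}{m\log^2(2k/\varepsilon)}\Big\}.\tag{9}$$

This suffices. Indeed $a_m\le2$, and if $a_m>0$ then $\log N_W(a_m/2)\ge ma_m/2$, so we may take $\varepsilon=a_m/2$.

*A truncated seminorm.* Put $\tau=\varepsilon/16$ and $\alpha=\tau/k$. Let $\mathcal V$ be the set of nonnegative measures $\nu$ such that

- $\nu\le\hat\pi$ for some $\pi\in\Pi$;
- $\nu$ has total mass at most $\tau$;
- $\nu$ vanishes where $\eta(y\mid z)<\alpha$.

This set is compact, convex and closed under decreasing the measure. Since $\pi(x,y,z)\le P_{X,Z}(x,z)$, each $\nu\in\mathcal V$ satisfies $\nu\le\hat\pi^\circ/\alpha$. Define

$$\|f\|_*=\max_{\nu\in\mathcal V}\nu(|f|)=\max_{\sigma:\,|\sigma|\in\mathcal V}\sigma(f).$$

Suppose $W(g-g')>\varepsilon$, and put $f=\square g-\square g'$. By Lemma 3.1, $\hat\pi(|f|)>8\tau$ for some $\pi$. As $|f|\le4$, it follows that $\hat\pi(f\ne0)>2\tau$. The event $\eta(Y\mid Z)<\alpha$ has probability at most $\tau$. So some $\nu\in\mathcal V$ of mass $\tau$ is supported on $\{f\ne0\}$. Because $f$ is integer-valued, we conclude that

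$$W(g-g')>\varepsilon\quad\Longrightarrow\quad\|\square g-\square g'\|_*\ge\tau.\tag{10}$$

*A convexly separated sequence.* Choose $f_1,\dots,f_S$ greedily from $\{\square g:g\in\mathcal G\}$, so that each $f_j$ with $j\ge2$ is at $\|\cdot\|_*$-distance more than $\tau/8$ from the convex hull of its predecessors. Stop when this is impossible. Every $\square g$ is then within $\tau/8$ of some $f\in\operatorname{conv}(f_1,\dots,f_S)$.

Approximate such an $f$ by the average $\bar f$ of $q$ independent draws from its convex weights, where $q=\lceil512\log(64/(\alpha\tau))\rceil$. By Hoeffding's inequality, $|f-\bar f|>1/8$ holds at any fixed point with probability at most $2e^{-q/512}$. For some realization, the set of such points therefore has $\hat\pi^\circ$-measure at most $2e^{-q/512}$. For that realization,

$$\|f-\bar f\|_*\le\frac\tau8+\frac{8e^{-q/512}}\alpha\le\frac\tau4.$$

Every $\square g$ is thus within $3\tau/8$ of one of at most $S^q$ averages. By (10),

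$$N_W(\varepsilon)\le S^q.\tag{11}$$

*From separated functions to separated measures.* By the minimax theorem, there are signed measures $\sigma_j$ with $|\sigma_j|\in\mathcal V$ such that

$$\sigma_j(f_j-f_i)>\tau/8\qquad\text{for all }i<j.\tag{12}$$

Take $\sigma_1=0$. Define $d(\nu,\nu')=\max_{g\in\mathcal G}|(\nu-\nu')(\square g)|$. Let $\nu_1,\dots,\nu_V$ be a $\tau/64$-separated subset of $(\mathcal V,d)$ of largest size. It is also a $\tau/64$-net.

Label each index $j$ by three items: a net point nearest to $\sigma_j^+$, a net point nearest to $\sigma_j^-$, and the interval containing $\sigma_j(f_j)$ in a partition of $[-2\tau,2\tau]$ into 64 equal intervals. If $i<j$ had the same label, then $d(\sigma_i,\sigma_j)\le\tau/16$, and

$$\sigma_j(f_j-f_i)\le\sigma_j(f_j)-\sigma_i(f_i)+\tau/16\le\tau/8.$$

This contradicts (12). Hence $S\le64V^2$.

If $V=1$, then $d(\nu,0)\le\tau/64$ for all $\nu\in\mathcal V$. In that case $\|\square g\|_*\le\tau/32$ for all $g$, and $S=1$. So $S\le V^8$ in every case, and (11) yields

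$$\log V\ge\frac{\log N_W(\varepsilon)}{8q}.\tag{13}$$

*Testing.* We may assume $V\ge2$, since otherwise (9) is trivial. For $0<t\le1$, put $\pi_i=\pi^\circ+\frac t4T\nu_i$. The bounds

$$-2\pi^\circ\le T\nu_i\le(1+1/\alpha)\pi^\circ$$

show that $\pi_i\in\Pi$ and $\pi_i\le\pi^\circ/\alpha$. The positive part of $\pi_i-\pi^\circ$ has mass at most $t\tau/2$. Since $u\log u\le(u-1)_+\log(e/\alpha)$ for $0\le u\le1/\alpha$,

$$\mathrm{KL}(\pi_i\|\pi^\circ)\le\tfrac12t\tau\log(e/\alpha).$$

Any two of the $\pi_i$ differ by at least $t\tau/256$ in the mean of some $g\in\mathcal G$. Apply Lemma B.1 with

$$t=\min\Big\{1,\frac{\log V}{8m\tau\log(e/\alpha)}\Big\}.$$

Both $q$ and $\log(e/\alpha)$ are at most $C\log(2k/\varepsilon)$. Together with (13), this proves (9). ∎

**Proof of Corollary 3.3.** Since $\square g$ is integer-valued and bounded by 2, Lemma 3.1 gives

$$W/2\le\max_\pi d_\pi(g,0)^2\le4W.$$

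The left inequality gives $b_m\ge c\min\{W,\sqrt{W/m}\}$, which proves the lower bound. For the upper bound, the estimate $\pi^\circ(g)$ has error at most $W$. The estimate $\pi^\circ(g)+\mathbb P_m(\tilde g)$ is unbiased by (7) and has variance at most $4W/m$. ∎

### B.1 Auxiliary lemmas

**Lemma B.1.** *Let $\pi_1,\dots,\pi_V\in\Pi$, with $V\ge2$, satisfy $\max_{g\in\mathcal G}|\pi_i(g)-\pi_l(g)|\ge s$ for $i\ne l$. If some $\rho$ satisfies $m\,\mathrm{KL}(\pi_i\|\rho)\le(\log V)/16$ for all $i$, then $\mathrm{Err}(m)\ge s/8$.*

*Proof.* Choose $i$ uniformly at random. For $V\ge3$, Fano's inequality bounds the probability of identifying $i$ by $1/16+\log2/\log3<0.7$. For $V=2$, Pinsker's inequality bounds it by $1/2+\sqrt{(\log2)/32}<0.7$. An estimate with error less than $s/2$ identifies $i$. So the expected error is at least $0.15s$. ∎

**Lemma B.2** (Bernstein's maximal inequality [24, Chapter 2]). *If $f_1,\dots,f_S$, with $S\ge2$, satisfy $|f_j|\le4$ and $\pi(f_j^2)\le\delta^2$, then*

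$$\mathbb E\max_j|(\mathbb P_m-\pi)(f_j)|\le C\Big(\delta\sqrt{\frac{\log S}m}+\frac{\log S}m\Big).$$

## C Proof of the result without ground truth labels

**Proof of Theorem 4.1.**

(a) Let $s=\Delta_{\pi^\circ}(\hat h)$. The criterion in (2) is an empirical mean with expectation $R_{\pi^\circ}(h)$. Hoeffding's maximal inequality therefore gives $\mathbb Es\le\sqrt{2\log(2|\mathcal H|)/n}$. If $\kappa=1$, then $\Pi=\{\pi^\circ\}$ and we are done.

Otherwise, every $\pi\in\Pi$ satisfies $\kappa\pi\le\pi^\circ$. So $\pi^\circ=\kappa\pi+(1-\kappa)\pi'$ for some $\pi'\in\Pi$. Let $w$ be a distribution on $\mathcal H$ that attains $\mathrm{Reg}(0)$, and define

$$D(\pi)=R_\pi(\hat h)-\sum_hw_hR_\pi(h).$$

This function is linear. It satisfies $D\ge-\mathrm{Reg}(0)$ on $\Pi$, and $D(\pi^\circ)\le s$. Hence $\kappa D(\pi)\le s+(1-\kappa)\mathrm{Reg}(0)$, and

$$\Delta_\pi(\hat h)\le D(\pi)+\mathrm{Reg}(0)\le\frac{s+\mathrm{Reg}(0)}\kappa.$$

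(b) Let $\mathcal X=\{0,1\}^N$, with classifiers $h_j(x)=x_j$ and the 0–1 loss. Let $Z$ be uniform on $d=|\mathcal Z|$ values. We draw $P_{X,Z}$ at random, as follows. Choose $j^*$ uniformly from $\{1,\dots,N\}$, and draw independent Bernoulli$(\kappa)$ variables $B_j(z)$. Under $P_{X,Z}$, set $X_j=B_j(Z)$ for $j\ne j^*$, and let $X_{j^*}$ be Bernoulli$(\kappa)$ and independent of $Z$.

Put $v=2\kappa(1-\kappa)$ and $\xi=\max_j|d^{-1}\sum_zB_j(z)-\kappa|$. Then $\mathbb E\xi\le\sqrt{\log(2N)/(2d)}$. Under every coupling, each $h_j$ with $j\ne j^*$ has risk within $\xi$ of $v$, and $h_{j^*}$ has some risk $u\in[0,2\kappa]$.

A rule that knows $P_{X,Z}$ can choose $h_{j^*}$ with probability $1-\kappa$, and another model otherwise. Its regret is at most $\max\{\kappa(v-u),(1-\kappa)(u-v)\}+2\xi$. Thus

$$\mathrm{Reg}(0)\le\kappa v+2\xi.$$

Now consider a rule that sees only $n$ unlabeled samples. Condition on the event that the observed $Z_i$ are distinct. Averaged over the $B_j$, all coordinates of all the $X_i$ are then independent Bernoulli$(\kappa)$ variables, whatever $j^*$ is. So the rule selects $h_{j^*}$ with probability at most $1/N+n^2/(2d)$.

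The coupling $Y=X_{j^*}$ belongs to $\Pi$, and under it every other model has regret at least $v-\xi$. Averaging over the random $P_{X,Z}$, we obtain

$$\mathbb E\Big[\max_{\pi\in\Pi}\mathbb E\,\Delta_\pi(\hat h)-\Gamma\,\mathrm{Reg}(0)\Big]\ge v\Big(1-\Gamma\kappa-\frac1N-\frac{n^2}{2d}\Big)-(1+2\Gamma)\,\mathbb E\xi.$$

Since $\Gamma\kappa<1$, we can choose $N$ large and $c_0$ small so that the right side is at least $c_0$ for all sufficiently large $d$ and all $n\le c_0\sqrt d$. Some realization of $P_{X,Z}$ then satisfies the claim. ∎
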